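# Faster than root-$n$: minimax rates for the Gaussian functional envelope logistic model near separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized functional envelope linear model with a binary response, a logistic link and a fully observed Gaussian predictor, at every signal strength from order one to noiseless labels. For an envelope of fixed finite dimension, we bound the error of the generalized functional envelope-based partial least squares estimator, defined as a global near-minimizer on the empirical Karhunen–Loève basis. Its rate is faster than root-$n$ once the classes become nearly separable. With eigenvalues of order $j^{-a}$ and noiseless labels, its misclassification probability is of order $n^{-2a/(2a+1)}$. This rate is minimax, whereas no linear rule built on a fixed number of partial least squares components improves on $n^{-1/2}$. For possibly infinite-dimensional envelopes, under polynomial eigenvalue decay and a source condition, we determine the minimax rate and attain it adaptively. With noiseless labels and no unlabelled data, that rate stops improving at source order $3/2$. The saturation disappears when the covariance is known.

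## 1 Introduction

Classifying curves is a standard task in functional data analysis, and functional logistic regression is a standard tool for it [17]. The predictor is infinite-dimensional, so some reduction is needed. In chemometrics the usual choice is partial least squares (PLS). Envelopes were introduced in [5], identified as the population target of PLS in [4], and carried to generalized linear models in [6].

Wu, Antonelli and Su [19] combined these ideas in the generalized functional envelope linear model (GFELM) and proposed a likelihood-based estimator, GFEPLS. They proved root-$n$ consistency when the coefficient is fixed and lies in a known finite-dimensional space. Ordinary logistic regression is also root-$n$ consistent in that setting, so the envelope can improve only a constant.

Their examples point to a different regime. In their binary simulation, the linear predictor has standard deviation at least 12 and the sample size starts at 40. In their gasoline example, the label is a thresholded octane number. When the label is almost a function of the curve, asymptotics with a fixed coefficient do not describe what the envelope contributes.

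Near separation is well understood for finite-dimensional Gaussian designs. With $p$ predictors and noise level $\sigma\le1$, the direction of the coefficient is estimated at rate $\sqrt{\sigma p/n}+p/n$, up to logarithms [11, 14]. See [16] for the noiseless lower bound and [3] for sharp bounds on the maximum likelihood estimator. For functional predictors, the minimax theory of [9] keeps the signal strength fixed. For noiseless labels and eigenvalues $j^{-a}$, the statistical physics calculations of [7] predict that the maximum-margin classifier attains at best $n^{-a/(a+2)}$. The near-perfect classification of [8] concerns a different model, in which the two classes are mean shifts of one process. We know of no minimax theory for functional predictors with unknown covariance that covers near separation.

We give such a theory for a Gaussian predictor and a logistic link.

1. For an envelope of fixed finite dimension, GFEPLS on the empirical Karhunen–Loève basis attains an explicit rate $\delta_n$ (Theorem 1). It needs no knowledge of the noise level, the spectrum or the envelope dimension. With noiseless labels, $\delta_n=O(n^{-2/3})$ for every covariance operator.
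2. Under a mild condition on the eigenvalues and without unlabelled data, no classifier improves on $\delta_n$, even if only the eigenfunctions are unknown (Theorem 2). A fixed number of PLS components cannot improve on $n^{-1/2}$ (Proposition 1). The advantage of the envelope likelihood over such PLS fits can therefore be a power of $n$.
3. For eigenvalues of order $j^{-a}$ and a source condition of order $\mu$, we find the minimax rate and an adaptive estimator (Theorem 3). With noiseless labels and no unlabelled data, the classes with $\mu\ge3/2$ all have the rate of a one-dimensional envelope.

The theorems also quantify the value of unlabelled curves. All proofs are in Appendix A.

## 2 Review of PLS and envelopes for a binary response

### 2.1 PLS

Let $S$ be the sample covariance of the predictor and $S_{XY}$ its sample covariance with a scalar response. The first $k$ PLS weights span the Krylov space [10]
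$$\mathcal K_k=\operatorname{span}\{S_{XY},SS_{XY},\dots,S^{k-1}S_{XY}\}.$$
A common classifier computes these weights from the labels and then fits a linear rule to the $k$ scores.

### 2.2 Generalized envelope linear model

The model of [6] places the coefficient in a $u$-dimensional reducing subspace of the predictor covariance. Let $\Phi$ be an orthonormal basis of that subspace. Profiling the Gaussian likelihood of the predictors adds
$$J(\Phi)=\log|\Phi^*S\Phi|+\log|\Phi^*S^{-1}\Phi|\tag{1}$$
to the average deviance of the responses. This term is nonnegative and vanishes exactly when $\Phi$ spans an invariant subspace of $S$. GFEPLS minimizes the sum after expanding the curves in a finite basis.

## 3 Notations and definitions

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. Several functional predictors are covered by taking a product space. The predictor is $X\sim N(0,\Sigma)$, where
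$$\Sigma=\sum_j\lambda_j\,e_j\otimes e_j,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad \sum_j\lambda_j<\infty,$$
and $(e_j)$ is an orthonormal basis. For $x>0$ put
$$\|v\|_\Sigma^2=\langle v,\Sigma v\rangle,\qquad \|v\|_x^2=\langle v,(\Sigma+x)v\rangle,\qquad d(x)=1+\sum_j\frac{\lambda_j}{\lambda_j+x}.$$
Apart from the added 1, $d(x)$ is the effective dimension of [2]. Let $\Pi_x$ project onto the eigenfunctions with $\lambda_j<x$.

The envelope $\mathcal E(\theta;\Sigma)$ of a vector $\theta$ is the smallest reducing subspace of $\Sigma$ containing $\theta$. It is the closed span of the projections of $\theta$ onto the eigenspaces. Its dimension is therefore the number of distinct eigenvalues on which $\theta$ loads.

We write $A_n=O_P(r_n)$ *uniformly* over a class if, for every $p>0$, there is a $C$ with $\limsup_n\sup P(A_n>Cr_n)\le p$, the supremum being over the class. The letters $c,C$ denote positive constants that may change from line to line.

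## 4 Generalized functional envelope linear model near separation

### 4.1 Model

Let $\epsilon$ be standard logistic and independent of $X$, and let
$$Y=\operatorname{sign}\{f(X)+\sigma\epsilon\},\qquad f=\alpha+\langle\theta,\cdot\rangle,\qquad \|\theta\|_\Sigma=1,\qquad 0\le\sigma\le1.\tag{2}$$
For $\sigma>0$ this is the logistic GFELM with regression operator $B=\langle\theta,\cdot\rangle/\sigma$. For $\sigma=0$ the labels are noiseless.

We observe independent curves $X_1,\dots,X_N$ and the labels of the first $n\le N$. The case $N=n$ is the usual one. The eigenvalues and $\alpha$ are fixed, while $\sigma$ and $N$ may depend on $n$.

The error of a classifier $h$ is its probability of disagreeing with the Bayes rule on a new curve:
$$\operatorname{err}(h)=P\{h(X)\ne\operatorname{sign}f(X)\}.$$
For $\sigma=0$ this is the misclassification probability. For an affine function $g$ we write $\operatorname{err}(g)=\operatorname{err}(\operatorname{sign}g)$.

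**Assumption 1 (Finite envelope).** $\theta=\sum_j\theta_je_j$ for a fixed sequence $(\theta_j)$ with finitely many nonzero terms.

Write $u_0=\dim\mathcal E(\theta;\Sigma)$. Let $\mathcal O$ be the class of models obtained by holding $(\lambda_j)$, $(\theta_j)$, $\alpha$ and $\sigma$ fixed and letting $(e_j)$ range over all orthonormal bases.

### 4.2 Estimation

Let $S=N^{-1}\sum_{i\le N}X_i\otimes X_i$. Let $\widehat{\mathcal H}_x$ be the span of its eigenfunctions with eigenvalue at least $x$, and let $\widehat P_x$ project onto this space. The first step takes the basis space $\widehat{\mathcal H}=\widehat{\mathcal H}_{x_0}$ with $x_0=n^{-1/2}$. Let $m=\dim\widehat{\mathcal H}$.

For the second step, put $\ell(z)=\log(1+e^{-z})$ and $L(g)=n^{-1}\sum_{i\le n}\ell\{Y_ig(X_i)\}$. Consider
$$Q(g,\Phi)=2L(g)+\frac Nn J(\Phi),\qquad g=b_0+\langle\Phi\eta,\cdot\rangle,\tag{3}$$
where $\Phi:\mathbb R^u\to\widehat{\mathcal H}$ is an isometry, $b_0\in\mathbb R$, $\eta\in\mathbb R^u$, and $S^{-1}$ in (1) is taken on $\widehat{\mathcal H}$. For $N=n$, this is the GFEPLS objective of [19] in this basis.

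Let $Q_u$ be the infimum of (3). We choose the dimension by a likelihood ratio rule,
$$\hat u=\min\{u\ge1:Q_u\le Q_m+n^{-1/4}\}.$$
Under separation the infimum need not be attained. We therefore let $(\hat g,\widehat\Phi)$ be any measurable pair of dimension $\hat u$ with $Q(\hat g,\widehat\Phi)\le Q_{\hat u}+1/n$. Let $\hat b$ be the slope of $\hat g$.

### 4.3 Theoretical properties of GFEPLS estimators

Let $s_n$ be the unique solution of $s=d(\sqrt{sN/n})/n$, and define
$$s_*=\max(\sigma,s_n),\qquad x_*=\sqrt{s_*N/n},\qquad d_*=d(x_*),\qquad \delta_n=\sqrt{s_*d_*/n}.\tag{4}$$

**Theorem 1.** *Suppose (2) and Assumption 1 hold. Uniformly over $\mathcal O$, $\sigma\in[0,1]$ and $N\ge n$, we have $P(\hat u=u_0)\to1$ and*
$$\operatorname{err}(\hat g)=O_P(\delta_n),\qquad \Big\|\frac{\hat b}{\|\hat b\|_\Sigma}-\theta\Big\|=O_P\Big(\frac{\delta_n}{\sqrt{\min(x_*,1)}}\Big).$$

No eigengap or decay condition is required. Take $N=n$. Since $d(x)\le1+\operatorname{tr}\Sigma/x$, we have $\delta_n=o(n^{-1/2})$ whenever $\sigma\to0$, and $\delta_n=O(n^{-2/3})$ when $\sigma=0$.

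The form of (4) has a heuristic explanation. The curves alone locate the $j$th standardized coordinate of the envelope with variance about $\lambda_j^2/N$. The labels locate it with variance about $s_*/n$, where $s_*$ is the width of the band in which a label is uncertain. Labels are more informative when $\lambda_j>x_*$, and curves are more informative otherwise. The objective (3) makes this division automatically, because $J$ ignores the length of the slope.

**Assumption 2 (Regular tails).** $\sup_k\,(k\lambda_k)^{-1}\sum_{j>k}\lambda_j<\infty$.

This holds for $\lambda_j\asymp j^{-a}$ with $a>1$, and for exponential decay.

**Theorem 2.** *Suppose (2) and Assumptions 1 and 2 hold, and that $x_*$ stays bounded, as it does when $N=n$. There is a $c>0$ such that, for all large $n$, every classifier $\tilde h$ computed from the data satisfies*
$$\sup_{\mathcal O}P\{\operatorname{err}(\tilde h)\ge c\delta_n\}\ge1/8.$$
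*If $\lambda_j\asymp j^{-a}$, every estimator $\tilde\theta$ also satisfies $\sup_{\mathcal O}P(\|\tilde\theta-\theta\|\ge c\delta_n/\sqrt{x_*})\ge1/8$.*

The classifier in Theorem 2 may be nonlinear and may know everything except the eigenfunctions. For $N=n$ and $\lambda_j\asymp j^{-a}$, the two theorems give the minimax rate
$$\delta_n\asymp\sigma^{1/2-1/(4a)}n^{-1/2}+n^{-2a/(2a+1)}.$$
The table lists some noiseless cases.

| Setting with $\sigma=0$ | Minimax misclassification probability |
|---|---|
| $\lambda_j\asymp j^{-a}$, $N=n$ | $n^{-2a/(2a+1)}$ |
| Brownian motion, $N=n$ | $n^{-4/5}$ |
| $\lambda_j\asymp e^{-cj}$, $N=n$ | $(\log n)/n$ |
| $\lambda_j\asymp j^{-a}$, $n\le N\le n^2$ | $n^{-1}(n^2/N)^{1/(2a+1)}$ |

In the first row, the normalized slope converges in $\mathcal H$ at rate $n^{-3a/(4a+2)}$, which is also faster than root-$n$. By the last row, order $n^2$ curves are necessary and sufficient for the rate $1/n$.

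In the population, $u_0$ PLS components span the envelope. In a sample, no fixed number of them reaches these rates.

**Proposition 1.** *Suppose (2) and Assumption 1 hold, with $N=n$ and any sequence $\sigma\in[0,1]$. For each fixed $k$ and $p>0$ there is a $c>0$ such that*
$$\liminf_n P\Big\{\inf_{b_0\in\mathbb R,\ b\in\mathcal K_k}\operatorname{err}(b_0+\langle b,\cdot\rangle)\ge cn^{-1/2}\Big\}\ge1-p.$$

## 5 Infinite-dimensional envelopes

### 5.1 Model

As [19] points out, a finite-rank coefficient can have an infinite-dimensional envelope. We now drop Assumption 1.

Fix $\lambda_j\asymp j^{-a}$ with $a>1$, and fix $\mu\ge0$ and $R>\lambda_1^{-\mu-1/2}$. Let $\mathcal S(\mu,R)$ contain all models (2) with these eigenvalues, arbitrary eigenfunctions, and $\|\Sigma^{-\mu}\theta\|\le R$. Put
$$\nu=a(\mu+1/2),\qquad \rho_n=(\sigma/n)^{\nu/(2\nu+1)}+n^{-\nu/(\nu+1)}.$$

### 5.2 Estimation

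Set aside half of the labelled pairs. From the remaining data, fit a logistic regression with slope in $\widehat{\mathcal H}_x$ for each $x=2^{-i}$, $1\le i\le\lceil\log^2n\rceil$. Each fit is GFEPLS with $u$ equal to the basis size.

Then use the reserved half to fit a logistic regression on the resulting $\lceil\log^2n\rceil$ scores, and call it $\check g$. Every fit includes an intercept and minimizes its convex loss to within $1/n$. The procedure does not use $a$, $\mu$, $R$ or $\sigma$.

### 5.3 Theoretical properties

**Theorem 3.** *In the setting of Section 5.1, take any sequences $\sigma\in[0,1]$ and $N\ge n$. Then $\operatorname{err}(\check g)=O_P(\rho_n+\delta_n)$ uniformly over $\mathcal S(\mu,R)$. Conversely, for some $c>0$ and all large $n$, every classifier satisfies*
$$\sup_{\mathcal S(\mu,R)}P\{\operatorname{err}(\tilde h)\ge c(\rho_n+\delta_n)\}\ge1/8.$$
*If $\Sigma$ is known, the minimax rate in the same sense is $\rho_n$.*

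For fixed $\sigma>0$, the term $\delta_n$ is negligible and an unknown covariance does not affect the rate. For $\sigma=0$ and $N=n$, the minimax rate is
$$n^{-\bar\nu/(\bar\nu+1)},\qquad \bar\nu=a\min(\mu+\tfrac12,\,2).$$
Thus smoothness beyond $\mu=3/2$ improves the minimax rate when $\Sigma$ is known, but not when it is unknown. Unlike the familiar saturation of ridge-type methods, this limit applies to every classifier.

## 6 Discussion

Near separation, the labels and the curves are informative about different parts of a functional envelope. The joint likelihood combines them at the optimal rate, which a fixed number of PLS components cannot do.

The results have several limits. They assume a centered Gaussian predictor observed without error and a correctly specified logistic link. They concern the direction of the coefficient and the classification rule. The length of the coefficient is not covered.

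Theorem 1 concerns a global near-minimizer of a nonconvex objective on the empirical basis. We do not show that alternating optimization finds one, and we do not treat fixed spline bases. Proposition 1 does not cover iteratively reweighted PLS or a growing number of components. We do not know whether Theorem 1 is sharp when Assumption 2 fails.

## Appendix A: Proof

We use three published tools. Here $P_n$ is the empirical measure of the labelled pairs.

- **(T1)** [13] The sample covariance $\widehat A$ of $N$ independent $N(0,A)$ vectors satisfies $E\|\widehat A-A\|\le C\{(\|A\|\operatorname{tr}A/N)^{1/2}+\operatorname{tr}A/N\}$.
- **(T2)** (Symmetrization and contraction [15].) If $\psi(0)=0$ and the $\varsigma_i$ are independent random signs, then $E\sup_k|(P_n-P)\psi\circ k|\le4\operatorname{Lip}(\psi)\,E\sup_k|n^{-1}\sum_i\varsigma_ik(X_i,Y_i)|$.
- **(T3)** (Sudakov–Fernique [1].) If two Gaussian processes have equal means, and the increments of the first have no larger variances, then its expected supremum is no larger.

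For $D\ge1$ put
$$s(D)=\max(\sigma,D/n),\qquad \delta(D)=\sqrt{s(D)D/n}.$$
From (4), $s_*=s(d_*)$, $\delta_n=\delta(d_*)$, $x_*\ge x_0$ and $d_*\le d(x_0)=O(\sqrt n)$.

Every affine $g$ with slope $b$ has a unique decomposition
$$g=tf+w+\langle v,\cdot\rangle,\qquad t=\langle b,\Sigma\theta\rangle,\quad v=b-t\theta,\quad w\in\mathbb R.\tag{5}$$
Here $\langle v,\Sigma\theta\rangle=0$ and $\|b\|_\Sigma^2=t^2+\|v\|_\Sigma^2$.

Let $Z=f(X)\sim N(\alpha,1)$ and $X^\circ=X-\langle\theta,X\rangle\Sigma\theta$. Then $X^\circ$ is centered Gaussian, independent of $(Z,Y)$, with covariance at most $\Sigma$. Also $\langle v,X\rangle=\langle v,X^\circ\rangle$. Hence, for $t>0$,
$$\operatorname{err}(g)\le P\{t|Z|\le|w+\langle v,X^\circ\rangle|\}\le(|w|+\|v\|_\Sigma)/t.\tag{6}$$

### A.1 Lemma 1 and its proof

Let $\varepsilon_x=\|(\Sigma+x)^{-1/2}(S-\Sigma)(\Sigma+x)^{-1/2}\|$. By (T1), $\varepsilon_x=O_P(\sqrt{d(x)/N})$ when $d(x)\le N$. Relative perturbation bounds like the following are familiar from principal component regression; see [12].

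**Lemma 1.** *Suppose $\varepsilon_x\le1/2$, and put $P^\perp=I-\widehat P_x$.*

*(i) For $b\in\widehat{\mathcal H}_x$, $\|b\|_x^2\le4\min(\|b\|_\Sigma^2,\langle b,Sb\rangle)$.*

*(ii) For $y\in\mathcal H$, $\|P^\perp y\|\le5\sqrt x\,\varepsilon_x\|y\|_\Sigma+\|\Pi_{2x}y\|$. Moreover,*
$$\beta_x:=\|P^\perp\theta\|_x\le10x\varepsilon_x+2\sqrt x\,\|\Pi_{2x}\theta\|.$$

*(iii) Every $g$ with slope in $\widehat{\mathcal H}_x$ satisfies $\|v\|_x\le2\|v\|_\Sigma+3|t|\beta_x$. If $\beta_x\le1/2$, then*
$$g_x:=\alpha+\frac{\langle\widehat P_x\theta,\cdot\rangle}{\langle\widehat P_x\theta,\Sigma\theta\rangle}=f+\langle v_1,\cdot\rangle,$$
*where $\langle v_1,\Sigma\theta\rangle=0$ and $\|v_1\|_x\le2(1+\|\theta\|_x)\beta_x$.*

*Proof.* (i) We have $x\|b\|^2\le\langle b,Sb\rangle\le\|b\|_\Sigma^2+\|b\|_x^2/2$. Adding $\|b\|_\Sigma^2$ gives the first bound. The second follows from $\Sigma+x\preceq2(S+x)$.

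(ii) The same operator inequality gives $\|(\Sigma+x)^{1/2}P^\perp\|\le2\sqrt x$. Let $\Pi'=I-\Pi_{2x}$ and $T=P^\perp\Sigma^{1/2}\Pi'$. Then
$$T=ST\Sigma^{-1}\Pi'-P^\perp(S-\Sigma)\Sigma^{-1/2}\Pi'.$$
The two terms have norms at most $\|T\|/2$ and $2\sqrt{3x/2}\,\varepsilon_x$. So $\|T\|\le5\sqrt x\,\varepsilon_x$, and both claims follow.

(iii) Write $v=(b-t\widehat P_x\theta)-tP^\perp\theta$ and apply (i) to the first term. For the second claim, let $z=\langle P^\perp\theta,\Sigma\theta\rangle$. Then $|z|\le\beta_x$ and $v_1=(z\theta-P^\perp\theta)/(1-z)$. ∎

### A.2 Lemma 2 and its proof

Under Assumption 1, let the columns of $\Gamma$ be the normalized nonzero projections of $\theta$ onto the eigenspaces. Then $\Sigma\Gamma=\Gamma\Lambda$, where $\Lambda$ is diagonal with $u_0$ distinct entries. Let $\lambda_-$ be the smallest entry and $\bar x=\min(1,\lambda_-/4)$.

**Lemma 2.** *For an isometry $\Phi:\mathbb R^u\to\widehat{\mathcal H}$, put $M=\Phi^*S\Phi$ and $W=S^{-1/2}(S\Phi-\Phi M)M^{-1/2}$. Let $x_0\le x\le\bar x$, and suppose $\varepsilon_x$ is below a small constant.*

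*(i) $J(\Phi)=\log|I+W^*W|$.*

*(ii) If $M\succeq(\lambda_-/2)I$, then $\|\Pi_x\Phi\|\le C\sqrt x\,(\varepsilon_x+\|W\|)$.*

*(iii) The range of $\widehat P_x\Gamma$ has dimension $u_0$, and an orthonormal basis $\Phi_x$ of it satisfies $J(\Phi_x)\le C\varepsilon_x^2$.*

*Proof.* (i) Expanding gives $I+W^*W=M^{1/2}\Phi^*S^{-1}\Phi M^{1/2}$.

(ii) By the definition of $W$,
$$\Pi_x\Phi=\Sigma\Pi_x\Phi M^{-1}+\Pi_x(S-\Sigma)\Phi M^{-1}-\Pi_xS^{1/2}WM^{-1/2}.$$
The first term has norm at most $\|\Pi_x\Phi\|/2$. For the others, use $\|\Pi_x(S-\Sigma)\|\le C\sqrt x\,\varepsilon_x$ and $\|\Pi_xS\Pi_x\|\le2x$.

(iii) Since $\Pi_{2x}\Gamma=0$, Lemma 1(ii) gives $T:=(\Gamma^*\widehat P_x\Gamma)^{-1/2}=I+O(\varepsilon_x)$. Take $\Phi_x=\widehat P_x\Gamma T$. Then
$$S\Phi_x=\Phi_x\Lambda'+V,\qquad \Lambda'=T^{-1}\Lambda T=\Lambda+O(\varepsilon_x),\qquad V=\widehat P_x(S-\Sigma)\Gamma T.$$
Lemma 1(i) gives $\|S^{-1/2}\widehat P_x(\Sigma+x)^{1/2}\|\le2$, so $\|S^{-1/2}V\|\le C\varepsilon_x$.

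It follows that $M-\Lambda'=\Phi_x^*V=O(\varepsilon_x)$, and that $S^{-1/2}\Phi_x=(S^{1/2}\Phi_x-S^{-1/2}V)\Lambda'^{-1}$ is bounded. Hence
$$W=S^{-1/2}\{V-\Phi_x(M-\Lambda')\}M^{-1/2}=O(\varepsilon_x).$$
Now apply (i). ∎

### A.3 Lemma 3 and its proof

The next lemma controls the logistic loss at every noise level, with no bound on the length of the slope. Working in a band around the decision boundary is standard in finite dimensions [3, 14].

**Lemma 3.** *For $p>0$ and $A\ge1$ there are $c,C$, depending only on $(p,A,\alpha)$, with the following property. Let $d(x)\le D\le cn$. With probability at least $1-p$, the following holds simultaneously for all $g_1$, $g$ and $\pi\ge0$.*

*Suppose $g_1=f+\langle v_1,\cdot\rangle$ with $\langle v_1,\Sigma\theta\rangle=0$ and $\|v_1\|_x\le A\delta(D)$, and put $L_1=\inf_{z>0}L(zg_1)$. Suppose $g$, written as in (5), satisfies*
$$\|v\|_x\le A\Big\{\|v\|_\Sigma+|t|\sqrt{s(D)(\pi+D/n)}\Big\},\qquad L(g)+\pi\le L_1+AD/n.\tag{7}$$
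*Then $t>0$, $|w|+\|v\|_x\le C\delta(D)\,t$, and $L(g)\ge L_1-CD/n$.*

*Proof.* Let $K\ge1$ be a large constant, and put
$$s=\max(\sigma,KD/n),\qquad \eta=\sqrt{D/(ns)}\le K^{-1/2}.$$
The constants written $c,C$ in this proof do not depend on $K$. We take $D/n$ small after choosing $K$. Finitely many expectation bounds appear below. By Markov's inequality they hold together as deterministic bounds, with larger constants, on an event of probability at least $1-p$.

*Step 1: a band around the boundary.* For $0<h\le1$ let $T_h=\{|Z|\le h\}$, so $P(T_h)\asymp h$. For $\Delta=\tau f/h+w+\langle v,\cdot\rangle$ with $\langle v,\Sigma\theta\rangle=0$, define
$$[\Delta]_0=|\tau|+|w|+\|v\|_\Sigma,\qquad [\Delta]_x=|\tau|+|w|+\|v\|_x.$$
Given $T_h$, the density of $Z/h$ is bounded below on $[-1,1]$, and $\langle v,X\rangle$ is an independent centered Gaussian. Therefore
$$E\{|\Delta(X)|\mid T_h\}\ge c_0[\Delta]_0.\tag{8}$$

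Let $\psi(z)$ be either $|z|$ or $\chi(z)=|z|/2-z$. Both are Lipschitz and positively homogeneous. The vector $1_{T_h}\,(Z/h,\,1,\,(\Sigma+x)^{-1/2}X^\circ)$ has second moment at most $ChD$. So (T2) gives, for all $\Delta$,
$$|(P_n-P)\,1_{T_h}\psi(Y\Delta)|\le C\sqrt{hD/n}\;[\Delta]_x.\tag{9}$$
We use (9) for a single $h\ge s$, specified in each case below. Taking $\Delta=1$ shows that $P_n(T_h)\asymp h$ when $K$ is large.

*Step 2: the reference point $f/s$.* Since $s\ge\sigma$, we have $P(YZ<0\mid Z)\le e^{-|Z|/s}$. Hence
$$E\{\ell(YZ/s)\mid Z\}\le(1+|Z|/s)e^{-|Z|/s},\qquad E\{\ell'(YZ/s)^2\mid Z\}\le2e^{-|Z|/s}.\tag{10}$$
The first bound gives $L(f/s)\le Cs$.

Let $G(\Delta)=P_n\,\ell'(YZ/s)Y\Delta$. This linear functional has mean zero on functions $\Delta=\langle v,\cdot\rangle$, because $X^\circ$ is centered and independent of $(Z,Y)$. If $s=\sigma$, it is the score and has mean zero on all $\Delta$. In these two situations the second bound in (10) gives, with $h=s$,
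$$|G(\Delta)|\le Cs\eta\,[\Delta]_x.\tag{11}$$

*Step 3: the competitor.* Since $\ell''(z)\le\min(e^{-|z|},1/4)$,
$$\ell(z+y)-\ell(z)-\ell'(z)y\le\psi_z(y)^2,\qquad \psi_z(y)=\max\{e^{-|z|/4}|y|,\ |y|-|z|/2\}.$$
Condition on all $(Z_i,Y_i)$. The function $F(y)=\{\sum_i\psi_{Z_i/s}(y_i)^2\}^{1/2}$ is convex and 1-Lipschitz on $\mathbb R^n$. Thus $F(y)=\sup_\omega\{\langle\omega,y\rangle-F^*(\omega)\}$, where $\omega$ ranges over the domain of the conjugate $F^*$, a subset of the unit ball.

Let $v$ range over $\{\|v\|_x\le A\eta,\ \langle v,\Sigma\theta\rangle=0\}$. Let $\zeta\sim N(0,I_n)$ and a new copy $X^\circ$ be independent. Apply (T3) to the processes
$$\sum_i\omega_iY_i\langle v,X_i^\circ\rangle-F^*(\omega)\quad\text{and}\quad\sqrt2A\eta\langle\omega,\zeta\rangle+\sqrt2\langle v,X^\circ\rangle-F^*(\omega).$$
This gives
$$E\sup_vF\big((Y_i\langle v,X_i\rangle)_i\big)\le EF(\sqrt2A\eta\zeta)+\sqrt2A\eta\sqrt D.$$
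Because $Z$ has a bounded density and $\eta\le1$, we have $E\psi_{Z/s}(\sqrt2A\eta\zeta_1)^2\le Cs\eta^2$. Since $ns\eta^2=D$, the unconditional expectation is at most $C\sqrt D$.

Now $\|v_1/s\|_x\le A\eta$. Together with (11), this yields $L_1\le L(g_1/s)\le L(f/s)+CD/n$. By (7),
$$L(g)+\pi\le L(f/s)+CD/n\le Cs.\tag{12}$$

*Step 4: the case $s=\sigma$.* Take $h=s$ and $\Delta=g-f/s$, so that $\tau=st-1$. Put $r=[\Delta]_0$ and $q=\sqrt{(\pi+D/n)/s}$. By (12), $\eta\le q\le C$. Since $s|t|\le1+r$, condition (7) gives $[\Delta]_x\le C(r+q)$.

Let $H(y)=y^2/(1+y)$, which is convex and increasing on $[0,\infty)$. The remainder $\ell(z+y)-\ell(z)-\ell'(z)y$ is always nonnegative, and it is at least $cH(|y|)$ when $|z|\le1$. Jensen's inequality on the band, together with (8), (9) and (11), gives for large $K$
$$L(g)-L(f/s)\ge cs\,H\big((cr-C\eta q)_+\big)-Cs\eta(r+q).$$
Combining this with (12) and $\eta\le q$,
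$$cH\big((cr-C\eta q)_+\big)+q^2\le C\eta(r+q).$$

If $r\le q$, this gives $q\le C\eta$. If $r>q$ and $K$ is large, it gives $r/(1+r)\le C\eta$. In both cases $r+q\le C\eta\le1/2$ for large $K$.

Therefore $st\ge1/2$ and $|w|+\|v\|_x\le C\eta\le2Cs\eta t=2C\delta(D)t$. Also $L(g)\ge L(f/s)+G(\Delta)\ge L_1-CD/n$.

*Step 5: the case $s=KD/n>\sigma$.* Take $h=Ks$ and $\Delta=g$, so that $\tau=ht$. By (7) and (12), $[g]_x\le C[g]_0$.

Suppose that $\tau\le(c_0/8)(|w|+\|v\|_\Sigma)$. The function $E(Y\mid Z)$ is odd and has the sign of $Z$. On $[-h,h]$, the density of $Z$ is constant up to a factor $1+O(h)$. Hence
$$E\{Yg(X)\mid T_h\}\le\tau_++Ch|w|.$$
For small $h$, (8) then gives $E\{\chi(Yg)\mid T_h\}\ge c_0[g]_0/4$. Since $\sqrt{hD/n}=h/K$, (9) yields $P_n1_{T_h}\chi(Yg)\ge0$ for large $K$.

Adding the inequalities $\ell(z)\ge\log2-z/2$ and $\ell(z)\ge(|z|-z)/2$ gives $2\ell\ge\log2+\chi$. So
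$$L(g)\ge\tfrac12(\log2)\,P_n(T_h)\ge cKs,$$
which contradicts (12) for large $K$.

We conclude that $ht>(c_0/8)(|w|+\|v\|_\Sigma)$. Thus $t>0$ and $[g]_x\le Cht\le CK^2\delta(D)t$. Finally, $L(g)\ge0\ge L_1-CKD/n$. ∎

### A.4 Proof of Theorem 1

We work on events of probability arbitrarily close to one, on which each $O_P$ bound holds with a fixed constant. All constants are independent of $(e_j)$, $\sigma$ and $N$.

Suppose $x_0\le x\le\bar x$, $d(x)\le D=o(n)$ and $x^2\le s(D)N/n$. The last condition always holds for $x=x_0$. Since $\Pi_{2x}\theta=0$, Lemma 1(ii) gives
$$\beta_x=O_P(x\sqrt{D/N})=O_P(\delta(D)).$$
By Lemma 1(iii), we may take $g_1=g_x$ in Lemma 3. Moreover, every $g$ with slope in $\widehat{\mathcal H}_x$ satisfies the first part of (7) with $\pi=0$.

The slope of $g_x$ lies in the range of $\Phi_x$. With $L_x=\inf_{z>0}L(zg_x)$, Lemma 2(iii) therefore gives
$$Q_m\le2L_x,\qquad Q_{u_0}\le2L_x+O_P(d(x)/n).\tag{13}$$

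*Step 1: $\hat u\le u_0$.* Since $J=0$ when $u=m$, the number $Q_m/2$ is the infimum of $L$ over slopes in $\widehat{\mathcal H}$. Apply Lemma 3 with $x=x_0$, $D=d(x_0)$ and $\pi=0$ to any $g$ within $1/n$ of this infimum. Its last conclusion gives $Q_m\ge2L_{x_0}-O_P(n^{-1/2})$. By (13), $Q_{u_0}-Q_m=O_P(n^{-1/2})$. So $\hat u\le u_0$ with probability tending to one.

*Step 2: the fitted envelope has no direction of small variance.* Write $\hat g$ as in (5), and let $M,W$ be the operators of Lemma 2 for $\widehat\Phi$. The definition of $\hat u$ and the bound $2L(\hat g)\ge Q_m$ give
$$J(\widehat\Phi)\le2n^{-1/4},\qquad L(\hat g)\le L_{x_0}+n^{-1/4}.$$
Hence $\|W\|^2\le2J(\widehat\Phi)\to0$. Lemma 3 with $x=x_0$, $D=n^{3/4}$ and $\pi=0$ gives $t>0$ and $\|\hat b/t-\theta\|_{x_0}=o_P(1)$. Since $S\preceq\frac32(\Sigma+x_0)$ and $\|S-\Sigma\|=o_P(1)$, it follows that
$$y:=S^{1/2}\hat b/t=\Sigma^{1/2}\theta+o_P(1).$$

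The map $\Psi=S^{1/2}\widehat\Phi M^{-1/2}$ is an isometry whose range contains $y$. It satisfies $S\Psi-\Psi M=SW=o_P(1)$. Let $\gamma$ be a column of $\Gamma$, with eigenvalue $\lambda$. Then
$$(M-\lambda)\Psi^*\gamma=o_P(1),\qquad \|\Psi^*\gamma\|\ge\frac{|\langle\gamma,y\rangle|}{\|y\|}=\sqrt\lambda\,|\langle\gamma,\theta\rangle|+o_P(1).$$
The last limit is positive. So $M$ has an eigenvalue within $o_P(1)$ of each of the $u_0$ distinct entries of $\Lambda$. With probability tending to one, $\hat u=u_0$ and $M\succeq(\lambda_-/2)I$.

*Step 3: the rate.* Take $x=\min(x_*,\bar x)$, $D=d(x)$ and $\pi=NJ(\widehat\Phi)/(2n)$. Then $d_*\le D\le Cd_*$ and $x^2\le s(D)N/n$. By (13),
$$L(\hat g)+\pi\le L_x+O_P(D/n),$$
which is the second part of (7).

For the first part, Step 2 and Lemma 1(i) at level $x_0$ give
$$\|\hat b\|^2\le C\langle\hat b,S\hat b\rangle\le C(t^2+\|v\|_\Sigma^2).$$
Since $\Pi_xv=\Pi_x\hat b$, Lemma 2(ii) yields
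$$\begin{aligned}\|v\|_x^2&\le2\|v\|_\Sigma^2+x\|\Pi_x\hat b\|^2\\&\le2\|v\|_\Sigma^2+Cx^2\{D/N+J(\widehat\Phi)\}(t^2+\|v\|_\Sigma^2)\\&\le C\|v\|_\Sigma^2+Cs(D)(D/n+\pi)\,t^2.\end{aligned}$$

Lemma 3 now gives $(|w|+\|v\|_x)/t=O_P(\delta_n)$. The bound on $\operatorname{err}(\hat g)$ follows from (6). The bound on the slope follows from $\|v\|\le\|v\|_x/\sqrt x$ and
$$\hat b/\|\hat b\|_\Sigma=(\theta+v/t)\,(1+\|v/t\|_\Sigma^2)^{-1/2}.\qquad∎$$

### A.5 Lemma 4 and its proof

Let $I$ be a set of $D=o(n)$ indices, and let $\delta=\delta(D)$. For $0<\kappa\le1$ and $\xi\in\{\pm1\}^I$, put
$$v_\xi=\kappa\delta D^{-1/2}\sum_{j\in I}\xi_j\lambda_j^{-1/2}e_j.$$

**Lemma 4.** *Consider models (2) with covariances $\Sigma_\xi$ and slopes $\theta^\circ+v_\xi$. Suppose $\theta^\circ$ does not depend on $\xi$ and is orthogonal to $e_j$ for $j\in I$. Suppose $\Sigma_\xi$ differs from $\Sigma$ only on the span of finitely many $e_j$, and*
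$$\operatorname{KL}\{N(0,\Sigma_\xi)\,\|\,N(0,\Sigma)\}\le A\kappa^2D/N.$$
*Let $\kappa$ be fixed and small enough, depending on $(A,\alpha)$, and let $\xi$ be uniformly distributed. For large $n$:*

*(i) any estimator of $\xi$ errs in at least $D/8$ coordinates with probability at least $1/8$;*

*(ii) any classifier has error at least $c\kappa\delta$ with probability at least $1/8$.*

*Proof.* The divergence tends to zero. In coordinates standardized by $\Sigma$, the precision matrix of model $\xi$ is therefore the identity plus a matrix $E_\xi$ with $\|E_\xi\|_{\rm HS}\to0$. In particular $\|\theta^\circ\|_\Sigma\to1$, and $\langle v_\xi,X\rangle$ has standard deviation at most $2\kappa\delta$ under model $\xi$.

(i) We first bound the information in one label. Let $f^\circ=\alpha+\langle\theta^\circ,\cdot\rangle$ and $s'=\max(\sigma,\kappa\delta)$. Compare the law of $Y$ given $X$ with the logistic law with linear predictor $f^\circ/s'$, which does not depend on $\xi$.

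Under model $\xi$, let $Z=f^\circ(X)+\langle v_\xi,X\rangle\sim N(\alpha,1)$ and $y=\langle v_\xi,X\rangle/s'$. Put $r=\kappa\delta/s'\le1$. Given $Z$, the variable $y$ is independent of $Y$ and Gaussian, with mean at most $2r|Z-\alpha|$ in absolute value and standard deviation at most $2r$. So the density of $Z$, multiplied by $E\{(1+y^2/r^2)e^{|y|}\mid Z\}$, is bounded.

- If $s'=\sigma$, the conditional divergence is at most $y^2e^{|y|-|Z|/\sigma}$. Its mean is at most $C\kappa^2\delta^2/\sigma$.
- If $s'=\kappa\delta$, bound the divergence by the cross-entropy. Since $|\ell'|\le\ell$, we have $\ell(Yf^\circ/s')\le e^{|y|}\ell(YZ/s')$. By (10), the mean is at most $C\kappa\delta$.

In both cases the mean is at most $C\min(\kappa^2\delta^2/\sigma,\kappa\delta)\le C\kappa D/n$. Adding the contribution of the $N$ curves, the mutual information between $\xi$ and the data is at most $C\kappa D$.

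The $\xi_j$ are independent, so their individual mutual informations $\iota_j$ with the data sum to at most $C\kappa D$. By Pinsker's inequality, any estimator of $\xi_j$ errs with probability at least $1/2-\sqrt{\iota_j/2}$. For small $\kappa$, the expected fraction of errors is thus at least $1/4$. This implies (i).

(ii) Let $P_T$ be $N(0,\Sigma)$ conditioned on $T=\{|f^\circ(X)|\le\kappa\delta\}$. The event $T$ has probability at least $c\kappa\delta$. Let $h_\xi$ be the Bayes rule of model $\xi$.

Suppose $\xi$ and $\xi'$ differ in at least $D/8$ coordinates. Under $P_T$, the variables $\langle v_\xi,X\rangle/(\kappa\delta)$ and $\langle v_{\xi'},X\rangle/(\kappa\delta)$ are jointly standard normal with correlation at most $3/4$. With probability at least an absolute constant $c_1$, the first exceeds $1$ and the second is below $-1$. Hence $P_T(h_\xi\ne h_{\xi'})\ge c_1$.

Given a classifier $\tilde h$, estimate $\xi$ by minimizing $P_T(\tilde h\ne h_{\xi'})$ over $\xi'$. By (i) and the triangle inequality, $P_T(\tilde h\ne h_\xi)\ge c_1/2$ with probability at least $1/8$.

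It remains to change measure. In standardized coordinates $\zeta$, the log density ratio of $N(0,\Sigma_\xi)$ to $N(0,\Sigma)$ is
$$\tfrac12\{\operatorname{tr}E_\xi-\langle\zeta,E_\xi\zeta\rangle\}+O(\|E_\xi\|_{\rm HS}^2).$$
Under $P_T$, the vector $\zeta$ is bounded in one direction and standard Gaussian on the orthogonal complement. So the log ratio tends to zero in probability, uniformly in $\xi$. The ratio therefore exceeds $1/2$ outside a set of $P_T$-probability $c_1/4$. On the event above, $\operatorname{err}(\tilde h)\ge\frac12\cdot c\kappa\delta\cdot c_1/4$. ∎

### A.6 Proof of Theorem 2

We perturb the eigenbasis by a rotation, as in lower bounds for principal components [18].

Let $j_0$ be the largest index with $\theta_{j_0}\ne0$, and let $m_*=\#\{j:\lambda_j\ge x_*\}$. Assumption 2, applied at $k=m_*+1$, gives $d_*\asymp m_*+1$. Take
$$I=\{j_0+1,\dots,\max(m_*,j_0+1)\}.$$
Then $D\asymp d_*$, $\delta\asymp\delta_n$ and $\delta^2\asymp x_*^2D/N$. Because $x_*$ is bounded, $\lambda_j\ge cx_*$ on $I$.

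Let $\phi=v_\xi/\theta_{j_0}$, with coordinates $\phi_j$. Then
$$\frac{\|\phi\|^2}{\lambda_1}\le\sum_{j\in I}\frac{\phi_j^2}{\lambda_j}\le\frac{C\kappa^2\delta^2}{x_*^2}\le\frac{C\kappa^2D}N\to0.$$
Let $U$ be the plane rotation that sends $e_{j_0}$ to $(1-\|\phi\|^2)^{1/2}e_{j_0}+\phi$ and fixes the orthogonal complement of $\{e_{j_0},\phi\}$. The model $(U\Sigma U^*,U\theta)$ belongs to $\mathcal O$. Since $\|\phi\|$ does not depend on $\xi$, we have $U\theta=\theta^\circ+v_\xi$ with $\theta^\circ$ as in Lemma 4.

The diagonal entries of $U$ satisfy $1-U_{j_0j_0}^2=\|\phi\|^2$ and $1-U_{jj}^2\le2\phi_j^2$ for $j\in I$. With sums over $I\cup\{j_0\}$, the divergence is
$$\frac12\sum_{i,j}U_{ij}^2\Big(\frac{\lambda_j}{\lambda_i}-1\Big)\le\frac{\lambda_1}2\sum_i\frac{1-U_{ii}^2}{\lambda_i}\le\frac{C\kappa^2D}N.$$
Lemma 4(ii) proves the first claim.

If $\lambda_j\asymp j^{-a}$, then $D^a\asymp1/x_*$. When $\xi$ and $\xi'$ differ in at least $D/8$ coordinates,
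$$\|v_\xi-v_{\xi'}\|^2\ge c\kappa^2\delta^2D^a\ge c\kappa^2\delta_n^2/x_*.$$
Estimate $\xi$ by the slope nearest to $\tilde\theta$ and apply Lemma 4(i). ∎

### A.7 Proof of Proposition 1

A constant rule has error at least $c$. For $b\ne0$, we claim that
$$\operatorname{err}(g)\ge c\|v\|_\Sigma/\|b\|_\Sigma.\tag{14}$$
Put $h=\|v\|_\Sigma/\|b\|_\Sigma$. If $w\ge0$, then $g>0>f$ on the event $\{-h\le Z<0,\ \langle v,X\rangle>\|v\|_\Sigma\}$, which has probability at least $ch$. The case $w\le0$ is symmetric. This proves (14).

Choose a set $I$ of $k$ indices outside the support of $(\theta_j)$, with distinct eigenvalues. Let $S_{XY}=n^{-1}\sum_i(Y_i-\bar Y)X_i$, and define the $k\times k$ matrix
$$A_n=\big(\sqrt n\,\langle e_j,S^lS_{XY}\rangle\big)_{j\in I,\ 0\le l<k}.$$
For $b=\sum_lz_lS^lS_{XY}$ we have $\|v\|_\Sigma\ge cn^{-1/2}\|A_nz\|$ and $\|b\|_\Sigma\le O_P(1)\|z\|$. By (14), it suffices to show that $\|A_n^{-1}\|=O_P(1)$. We may pass to a subsequence along which $\sigma$ converges.

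The covariance $\Sigma_{XY}$ is a bounded multiple of $\Sigma\theta$, so it is orthogonal to $e_j$ for $j\in I$. Therefore
$$(A_n)_{jl}=\lambda_j^lG_j+\sum_{i<l}\lambda_j^i\big\langle e_j,\sqrt n(S-\Sigma)\Sigma^{l-1-i}\Sigma_{XY}\big\rangle+o_P(1),$$
where $G_j=\sqrt n\langle e_j,S_{XY}\rangle$. The sum is linear in the variables $H_{jr}=\sqrt n\langle e_j,Se_r\rangle$, with $r$ in the support of $(\theta_j)$.

By the central limit theorem, the vectors $(G_j,(H_{jr})_r)$ converge jointly to independent Gaussian vectors. The $j$th has covariance $\lambda_j\operatorname{Cov}(Y,(\langle e_r,X\rangle)_r)$. This is nonsingular, because a nonconstant binary variable is not an affine function of Gaussian variables.

Given the $H_{jr}$, the limiting determinant is a polynomial in the $G_j$. Its coefficient of $\prod_jG_j$ is the nonzero Vandermonde determinant $\det(\lambda_j^l)$. The limit of $A_n$ is therefore almost surely invertible. ∎

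### A.8 Proof of Theorem 3

Let $D_1=\min\{(n/\sigma)^{1/(2\nu+1)},n^{1/(\nu+1)}\}$. Then
$$\delta(D_1)=D_1^{-\nu}\asymp\rho_n,\qquad n^{1/(2\nu+1)}\le D_1=o(n).$$

*Upper bound, first stage.* Sample splitting changes $n$ and $N$ by bounded factors, which affects only constants. For large $n$, the grid contains an $x$ between $\frac12\min(D_1^{-a},x_*)$ and $\min(D_1^{-a},x_*)$. Let $D=d(x)$. Then $D\asymp\max(D_1,d_*)$ and $\delta(D)\asymp\rho_n+\delta_n$.

The source condition bounds $\|\theta\|_x$ and gives $\|\Pi_{2x}\theta\|\le R(2x)^\mu$. By Lemma 1(ii),
$$\beta_x=O_P\big(x_*\sqrt{D/N}+D_1^{-\nu}\big)=O_P(\delta(D)).$$
Apply Lemma 1(iii), and then Lemma 3 with $g_1=g_x$ and $\pi=0$. The fit at this $x$ has a slope $b=t\theta+v$ with $t>0$ and $\|v\|_\Sigma/t=O_P(\delta(D))$.

*Upper bound, second stage.* Condition on the first stage. Take a $\Sigma$-orthonormal basis of the span of $\theta$ and all the fitted slopes. The inner products of $X$ with this basis form a standard Gaussian vector of dimension at most $\lceil\log^2n\rceil+1=o(D)$, and (2) holds for this vector.

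The constants in Lemma 3 do not depend on the covariance. Apply it to this vector with $x=1$, the same $D$, $\pi=0$ and $g_1=\alpha+\langle b/t,\cdot\rangle$. The first part of (7) holds with $A=\sqrt2$. The second part holds because every multiple of $g_1$ is available in the second fit. By (6), $\operatorname{err}(\check g)=O_P(\rho_n+\delta_n)$.

*Upper bound for known $\Sigma$.* Take $x=D_1^{-a}$ and fit a logistic regression on the range of $I-\Pi_x$. Lemma 1(iii) holds with this projection in place of $\widehat P_x$, by the same proof, and $\beta_x\le\sqrt2Rx^{\mu+1/2}\le C\rho_n$. Lemma 3 with $D=d(x)\asymp D_1$ and (6) give the rate $\rho_n$.

*Lower bounds.* Apply Lemma 4 with
$$D=\lceil D_1\rceil,\qquad I=\{2,\dots,D+1\},\qquad \Sigma_\xi=\Sigma,\qquad \theta^\circ=(1-\kappa^2\delta^2)^{1/2}\lambda_1^{-1/2}e_1.$$
Since $\|\Sigma^{-\mu}v_\xi\|\le C\kappa\delta D^\nu\le C\kappa$, these models lie in $\mathcal S(\mu,R)$ for small $\kappa$. This gives the lower bound $c\rho_n$, even when $\Sigma$ is known.

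The class $\mathcal S(\mu,R)$ also contains the class $\mathcal O$ for $\theta=\lambda_1^{-1/2}e_1$. When $x_*\le1$, Theorem 2 gives the lower bound $c\delta_n$. When $x_*>1$, $d_*$ is bounded and so $\delta_n\le C\rho_n$. Taking the larger bound completes the proof. ∎
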